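# Regularization-Independent Convergence Rates of the Alternating Direction Method of Multipliers for Constrained Parabolic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) converges linearly for parabolic optimal control problems with box constraints and an $L^1$ cost, but the known rate degenerates as the Tikhonov parameter tends to zero. For every piecewise smooth target, we prove that the control iterates converge in $L^2$ at an algebraic rate that is uniform in the Tikhonov and sparsity parameters, zero included. Nothing is assumed about the solution: the target may be unattainable, and the control may have singular arcs and may chatter. We also identify the rate. It is $k^{-\kappa/8}$ when the switching set has codimension $\kappa$ in a quantitative sense, and this exponent is optimal for every $\kappa\in(0,1)$. Consequently, the inexact ADMM reaches a prescribed accuracy in the control with a number of parabolic solves that is independent of both parameters.

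## 1 Introduction

Tracking problems with pointwise bounds and sparsity-promoting costs are basic models in the control of diffusion processes [15]. In computations the quadratic control cost usually has a very small weight, since its main role is to make the problem strongly convex. It is therefore important to know what an algorithm still guarantees when this weight tends to zero.

We consider the problem
$$
\min_{u\in L^2(G)} J(u)+R(u),\qquad J(u)=\tfrac12\|S(u)-y_d\|_{L^2(Q)}^2+\tfrac\alpha2\|u\|_{L^2(G)}^2,\quad R(u)=\mu\|u\|_{L^1(G)}+I_{\mathcal C}(u). \tag{1.1}
$$
Here $Q=\Omega\times(0,T)$, $G=\omega\times(0,T)$, and $I_{\mathcal C}$ is the indicator functional of $\mathcal C=\{u: a\le u\le b\}$ with $a<b$. The state $y=S(u)$ solves
$$
\partial_ty-\nu\Delta y+a_0y=\chi_Gu\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0. \tag{1.2}
$$
The bounded domain $\Omega\subset\mathbb R^d$ is convex or $C^{1,1}$, and $\omega\subset\Omega$ is open. We take $\nu>0$, $a_0\in C^3_b(\mathbb R^{d+1})$, $y_0\in L^2(\Omega)$, $y_d\in L^2(Q)$, $\alpha\in[0,1]$ and $\mu\ge0$. Since $S$ is injective, there is a unique solution $u^*$ even for $\alpha=0$.

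ADMM is attractive for (1.1) because it separates the parabolic equation from the nonsmooth term. Glowinski, Song, Yuan and Yue [7] analysed an inexact version for box constraints. Song, Yang, Yang and Yuan [14] included the $L^1$ cost and proved strong convergence and a linear rate. Both analyses need $\alpha>0$. The contraction factor in [14] is no better than $1-O(\sqrt\alpha)$ for any penalty, while the experiments there use $\alpha=10^{-5}$ and $10^{-6}$.

Without strong convexity, the general theory gives rates for objective values and residuals [3]. These do not bound the control error, because $S$ is compact. In general Hilbert spaces the proximal point and Douglas–Rachford methods need not converge strongly at all [8, 1]. Pörner and Wachsmuth [13] report that they could not prove strong convergence of the proximal point method for control-constrained problems with unattainable targets, and they use a Bregman iteration instead.

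The available rates for controls at $\alpha=0$ rest on hypotheses about the unknown solution. Usually one assumes that the set where the adjoint state is within $\varepsilon$ of a switching value has measure $O(\varepsilon^\gamma)$ [17, 4]. This excludes singular arcs, on which the adjoint state equals a switching value. Combined with a source condition on the singular set, the hypothesis gives rates for Tikhonov regularization [16, 18] and for the Bregman iteration [13]. Singular arcs occur naturally where the target can be tracked exactly. They rule out the usual subregularity of the optimality system [5], and in Fuller's classical problem they are reached through infinitely many switches [20].

Our first aim is a rate for ADMM that is uniform in the regularization and requires hypotheses on the data only. For piecewise smooth $y_d$, Theorem 2 shows that the feasible iterates satisfy
$$
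\|z^k-u^*\|_{L^2(G)}\le C\Big(k^{-\kappa/8}+\sum_{j<k}\theta_j\Big). \tag{1.3}
$$
Here $\theta_j$ are the tolerances of the inner solver, and $C$ and $\kappa>0$ are independent of $\alpha$ and $\mu$. Our second aim is to identify the exponent. Theorem 1 shows that $\kappa$ can be any number in $(0,1)$ for which the switching set has codimension $\kappa$ in the sense of Assumption 2. Theorem 3 shows that $\kappa/8$ cannot be improved. To our knowledge, no such rate was known for ADMM in the presence of singular arcs.

The difficulty is that the projection may move the error to ever finer scales, where $S$ hardly sees it. We exclude this by comparing the iterates with their translates at distance $k^{-1/4}$. A weighted total variation estimate controls the early iterations, and an approximate $L^2$ contraction controls the late ones. The required regularity of the solution comes from a weak-type estimate for the forward–backward optimality system.

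Section 2 describes the algorithm. Section 3 contains the convergence analysis. Section 4 gives examples and proves sharpness, and Section 5 concludes.

## 2 Algorithmic framework

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $L^1$ norms, and $X=(x,t)$ for points of $\mathbb R^{d+1}$. Let
$$A=\partial_t-\nu\Delta+a_0,\qquad A^*=-\partial_t-\nu\Delta+a_0 .$$
Let $\bar S$ be the linear part of $S$, and put $H=\alpha I+\bar S^*\bar S$ and $\|u\|_H^2=\langle Hu,u\rangle$. The adjoint state solves $A^*p^*=S(u^*)-y_d$ with zero lateral and terminal values. Optimality means that
$$
\lambda^*:=J'(u^*)=\alpha u^*+p^*|_G\quad\text{satisfies}\quad-\lambda^*\in\partial R(u^*).
$$

We use two properties of $R$. First, $\partial R$ acts pointwise through one fixed monotone graph. Hence $-\lambda\in\partial R(z)$ implies
$$
\big(z(X)-z(X')\big)\big(\lambda(X)-\lambda(X')\big)\le0 \tag{2.1}
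$$
for all $X,X'\in G$ outside a null set. Second, with the switching function $s=\big||\lambda^*|-\mu\big|$,
$$
\Gamma(z):=R(z)-R(u^*)+\langle\lambda^*,z-u^*\rangle\ge\int_Gs\,|z-u^*|,\qquad z\in\mathcal C. \tag{2.2}
$$
Indeed, the integrand of $\Gamma$ is convex and piecewise linear with slopes $\lambda^*\pm\mu$, and it is minimal at $u^*$.

Fix a penalty $\beta>0$. Let $u^0=z^0$ be the constant in $[a,b]$ nearest to zero, and let $\lambda^0=0$. The inexact ADMM of [14] with constant penalty reads
$$
\begin{cases}
\|J'(u^{k+1})-\lambda^k+\beta(u^{k+1}-z^k)\|\le\theta_k,\\
z^{k+1}=\operatorname{prox}_{R/\beta}(u^{k+1}-\lambda^k/\beta),\\
\lambda^{k+1}=\lambda^k-\beta(u^{k+1}-z^{k+1}).
\end{cases} \tag{2.3}
$$
We have $-\lambda^k\in\partial R(z^k)$ for all $k\ge0$. The iteration is called exact if all $\theta_k$ vanish.

**Remark 1.** Problem (1.1) is the problem of [14] divided by the tracking weight $\gamma_d$, so that $\alpha=1/\gamma_d$ and $\mu=\gamma_s/\gamma_d$. The penalty and tolerances of [14] are $\gamma_d\beta$ and $\gamma_d\theta_k$. For fixed $\beta$, the operator $H+\beta I$ of the first subproblem has a condition number bounded independently of $\alpha$.

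## 3 Convergence analysis

We first state the assumptions and show that regular data give a regular solution. We then prove the rate for the exact iteration and transfer it to the inexact one.

### 3.1 Preliminaries

We use the parabolic distance $|X|=\max\{|x|_\infty,|t|^{1/2}\}$, with closed balls $B_r(X)$. Each ball splits into $2^{d+2}$ balls of half the radius, which defines dyadic balls. For an open set $O$, let $O_r=\{X:B_r(X)\subset O\}$. The average over $B$ is written $\operatorname{av}_B$.

Functions on $G$ are extended by zero, and $\delta_hf=f(\cdot+h)-f$. For a given shift $h$ and a set $Z$, put
$$Z(N)=\{X+lh:\ X\in Z,\ l\in\mathbb Z,\ |l|\le N\}.$$

**Assumption 1** (data). There are an open set $O\subset G$ and constants $\sigma\in(0,1]$ and $M_0$ with the following properties. The distribution $g=Ay_d$ on $O$ belongs to $L^2(O)$, and, with $g$ extended by zero,
$$|G\setminus O_r|+\|\delta_hg\|\le M_0r^\sigma\qquad\text{for }|h|\le r\le1.$$

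This holds if $G$ consists, up to a null set, of finitely many Lipschitz pieces, and $y_d$ is $C^3$ up to the boundary of each piece. Jumps of $y_d$ are allowed, and no compatibility with the initial or boundary values is required.

**Assumption 2** (solution). There are $\kappa\in(0,1)$ and $M$ such that the following holds whenever $0<r\le1$ and $|h|\le r$.

(a) $|G\setminus G_r|+\|\delta_hu^*\|_1\le Mr^\kappa$.

(b) If $\alpha\le r^4$, there is a measurable $Z\subset G$ with $|\{X\in G:s<r^4\}\setminus Z|\le Mr^\kappa$ such that, for all integers $1\le N\le r^{-\kappa}$,
$$Z(N+1)\subset G,\qquad\|\delta_h\lambda^*\|_{L^2(Z(N))}\le Mr^4N^3(Nr)^{\kappa/2}.$$

One should think of $Z$ as the singular set. Part (b) says that its boundary has codimension $\kappa$ and that $s$ grows quartically away from it; see Example 1. We shall prove that Assumption 1 implies Assumption 2.

The constants in $\lesssim$ may depend on the fixed data of Section 1, on $\beta$, and on the constants of the assumption in force. They never depend on $\alpha$ or $\mu$.

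Let $W^{2m,m}$ be the space of functions with $\partial_t^i\nabla^jw\in L^2$ for $2i+j\le2m$. Suppose that $A^*q=y\in L^2(Q)$, with zero lateral and terminal values. By maximal regularity, $q$ extends to $\mathbb R^{d+1}$ with $\|q\|_{W^{2,1}}\lesssim\|y\|$, and we always use this extension. Plancherel's theorem gives
$$
\|\delta_hq\|+\|\nabla\delta_hq\|\lesssim|h|\,\|y\|,\qquad\|\delta_h\delta_{h'}q\|\lesssim|h|\,|h'|\,\|y\|. \tag{3.1}
$$

Let $\eta_r$ be a standard mollifier, scaled parabolically to have support in $B_r(0)$. Under Assumption 2(a), every $v$ on $G$ with $|v|\le b-a$ satisfies
$$
\|\eta_r*v\|\lesssim r^{-2}\|\bar Sv\|+r^{\kappa/2},\qquad 0<r\le1. \tag{3.2}
$$
Indeed, on $G_r$ we have $\eta_r*v=\eta_r*(A\bar Sv)$. Outside $G_r$, only the values of $v$ on $G\setminus G_{2r}$ contribute.

### 3.2 Regularity of the optimal solution

Under Assumption 1, eliminating the state gives $\mathcal Lp^*=u^*-g$ in $O$, where
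$$
\mathcal Lw=AA^*w=-\partial_t^2w+\nu^2\Delta^2w-2\nu\operatorname{div}(a_0\nabla w)+(\partial_ta_0-\nu\Delta a_0+a_0^2)w .
$$
Differences of adjoint states therefore lead to the relations
$$
\mathcal Lw+f=F,\qquad fw\ge0,\qquad w\in W^{2,1},\quad f,F\in L^2. \tag{3.3}
$$
For the Laplacian in place of $\mathcal L$, Kato's inequality would bound $f$ in $L^1$. The operator $\mathcal L$ has no maximum principle, and Lemma 2 is the substitute.

**Lemma 1.** *Let (3.3) hold in $B_{2r}$, with $r\le1$. Then*
$$
\operatorname{av}_{B_r}\big(r^{-6}|\nabla w|^2+r^{-4}(|\Delta w|^2+|\partial_tw|^2+fw)\big)\lesssim\operatorname{av}_{B_{2r}}\big(r^{-8}w^2+F^2\big). \tag{3.4}
$$
*Moreover $w\in W^{4,2}_{\rm loc}$, and for a fixed exponent $C$,*
$$
\|w\|_{W^{4,2}(B_{r/2})}\lesssim r^{-C}\big(\|w\|_{L^2(B_{2r})}+\|\mathcal Lw\|_{L^2(B_{2r})}\big). \tag{3.5}
$$

*Proof.* Let $\zeta$ be a parabolically scaled cutoff between $B_r$ and $B_{2r}$. Testing with $\zeta^4w$ and using Young's inequality gives
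$$\int\zeta^4\big(|\partial_tw|^2+|\Delta w|^2+fw\big)\lesssim\int_{B_{2r}}\big(r^{-2}\zeta^2|\nabla w|^2+r^{-4}w^2+r^4F^2\big).$$
Integration by parts shows that
$$r^{-2}\int\zeta^2|\nabla w|^2\le\epsilon\int\zeta^4|\Delta w|^2+C_\epsilon r^{-4}\int_{B_{2r}}w^2,$$
and (3.4) follows.

Applied with $f=0$ and $F=\mathcal Lw$, (3.4) bounds $A^*w$ in $L^2(B_r)$. Interior $L^2$ regularity for parabolic equations [9], used first for $A(A^*w)=\mathcal Lw$ and then for $A^*w$, gives (3.5). ∎

The next proof follows the covering scheme that Caffarelli used for Lin's $W^{2,\varepsilon}$ estimate [10, 2]. Touching paraboloids are replaced by energy bounds at a length scale determined by $|w|$.

**Lemma 2.** *There is $\varepsilon>0$ with the following property. Let (3.3) hold in $B_{20\varrho}$, with $\varrho\le1/10$, and put $\tau_0^2=\operatorname{av}_{B_{20\varrho}}(\varrho^{-8}w^2+F^2)$. Then*
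$$|\{X\in B_\varrho:|f(X)|>\tau\}|\lesssim(\tau_0/\tau)^\varepsilon|B_\varrho|\qquad\text{for all }\tau>0.$$

*Proof.* We may assume $\tau_0>0$. For $\ell>0$ define
$$V_\ell=\big(\ell^{-6}|\nabla w|^2+\ell^{-4}(|\partial_tw|^2+fw)+F^2\big)\chi_{B_{10\varrho}},\qquad\ell_\tau(X)=(|w(X)|/\tau)^{1/4}.$$
Then $V_\ell\le V_{c\ell}\le c^{-6}V_\ell$ for $0<c\le1$. We consider only common Lebesgue points of $w$, $fw$ and $F^2$. Call $X\in B_\varrho$ *$\tau$-good* if
$$\operatorname{av}_{B_{r'}(X)}V_{\max\{r',\ell_\tau(X)\}}\le\tau^2\qquad\text{for all }r'>0.$$

Letting $r'\to0$ at a $\tau$-good point gives $|F|\le\tau$. If $w\ne0$ there, it also gives $fw\le\tau|w|$. On $\{w=0\}$ we have $f=F$ almost everywhere, because $w\in W^{4,2}_{\rm loc}$. Thus $|f|\le\tau$ at almost every $\tau$-good point.

*Step 1: a source of good points.* Let $B_r(X')\subset B_\varrho$ and $\ell\ge r$. Suppose that
$$\operatorname{av}_{B_{r'}(X')}V_{\max\{r',\ell\}}\lesssim\tau^2\qquad\text{for all }r'\ge r, \tag{3.6}$$
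and that $|w|\ge\tau\ell^4/2$ on a fixed fraction $c_1$ of $B_r(X')$. We claim that, for every sufficiently large constant $K$, the $K\tau$-good points fill at least the fraction $c_1/2$ of this ball.

By the weak $(1,1)$ inequality, the maximal function of $V_\ell\chi_{B_{2r}(X')}$ is $\lesssim\tau^2$ outside a fraction $c_1/2$ of the ball. At the remaining points $X$, this bound and (3.6) give
$$\operatorname{av}_{B_{r'}(X)}V_{\max\{r',\ell\}}\lesssim\tau^2\qquad\text{for all }r'>0.$$
If also $|w(X)|\ge\tau\ell^4/2$, then $\ell_{K\tau}(X)\ge(2K)^{-1/4}\ell$. The averages that define $K\tau$-goodness are therefore at most $CK^{3/2}\tau^2\le K^2\tau^2$, which proves the claim.

*Step 2: density.* Let $B'=B_r(X')\subset B_\varrho$. Suppose that there is a $\tau$-good point $X_1$ with $|X_1-X'|\le4r$, or that $B'=B_\varrho$ and $\tau\ge\tau_0$. We show that the $K\tau$-good points fill a fixed fraction $c$ of $B'$.

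In the first situation, put $\ell=\ell_\tau(X_1)$. Then (3.6) holds. Poincaré's inequality, summed over dyadic radii, gives
$$\big(\operatorname{av}_{B_{7r}(X_1)}|w-w(X_1)|^2\big)^{1/2}\lesssim\tau r\max\{r,\ell\}^3.$$
If $r\le c_2\ell$ with $c_2$ small enough, then $|w|\ge\tau\ell^4/2$ on half of $B'$, and Step 1 applies. If $r>c_2\ell$, we obtain
$$\operatorname{av}_{B_{3r}(X')}w^2\lesssim\tau^2r^8,\qquad\operatorname{av}_{B_{r'}(X')}V_{r'}\lesssim\tau^2\quad(r'\ge r). \tag{3.7}$$
By (3.4), these bounds also hold in the second situation. It remains to argue from (3.7).

On a set $U$ filling half of $B_{r/2}(X')$, the maximal function of $F^2\chi_{B_{3r}(X')}$ is $\lesssim\tau^2$. Choose $C_1\ge1$ so that
$$\operatorname{av}_{B_{r'}(X)}w^2<C_1^2\tau^2r'^8\qquad\text{for }X\in U,\ r/4\le r'\le2r.$$
Let $r(X)$ be the largest $r'\in(0,r/4]$ for which equality holds, or zero if there is none. By (3.4) and (3.7),
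$$\operatorname{av}_{B_{r'}(X)}V_{r'}\lesssim\tau^2\qquad\text{for all positive }r'\ge r(X).$$
If $r(X)=0$, then $X$ is $K\tau$-good.

If $r(X)>0$, the root mean square of $w$ on $B_{r(X)}(X)$ equals $C_1\tau r(X)^4$. By Sobolev's inequality, its $L^{p_0}$ mean is $\lesssim\tau r(X)^4$ for some $p_0>2$. Hölder's inequality then shows that $|w|\ge\tau r(X)^4/2$ on a fixed fraction of this ball. So Step 1 applies to it with $\ell=r(X)$. These balls lie in $B'$, and Vitali's lemma provides a disjoint subfamily of total measure $\gtrsim|\{X\in U:r(X)>0\}|$. This proves the density claim.

*Step 3: iteration.* Let $\mathcal N_\tau$ be the set of points of $B_\varrho$ that are not $\tau$-good, and let $\tau\ge\tau_0$. By Step 2, $\mathcal N_{K\tau}$ has density at most $1-c$ in $B_\varrho$. Up to a null set, it is covered by the maximal dyadic balls in which its density exceeds $1-c$. Their parents have density at most $1-c$, and by Step 2 they contain no $\tau$-good point. Summing over the maximal parents gives $|\mathcal N_{K\tau}|\le(1-c)|\mathcal N_\tau|$. The lemma follows with $K^{-\varepsilon}=1-c$. ∎

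**Proposition 1.** *Assumption 1 implies Assumption 2, with $\kappa$ and $M$ independent of $\alpha$ and $\mu$.*

*Proof.* It suffices to treat small $r$, since otherwise we can take $Z=\emptyset$.

*Part (a).* Put $w=\delta_hp^*$ and $f=-\delta_hu^*$. By (2.1), $fw\ge\alpha f^2\ge0$ in $O_r$. The coefficients of $\mathcal L$ are Lipschitz, and those of order greater than two are constant. Also $p^*$ is bounded in $W^{2,1}$. Hence (3.3) holds in $O_r$, with
$$\|w\|_{L^2(O_r)}+\|F\|_{L^2(O_r)}\lesssim r^\sigma.$$
Tile $\mathbb R^{d+1}$ by balls of radius $\varrho\ge r$, and apply Lemma 2 to those that meet $O_{23\varrho}$. Since $f$ is bounded,
$$\|\delta_hu^*\|_1\lesssim\tau+(\varrho^{-C}r^\sigma/\tau)^\varepsilon+\varrho^\sigma .$$
Taking $\tau=\varrho^C=r^{\sigma/3}$, we find $\sigma_1\in(0,\sigma]$ such that
$$\|\delta_hu^*\|_1\lesssim r^{2\sigma_1},\qquad\|\delta_hu^*\|\lesssim r^{\sigma_1}.$$

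*Part (b).* We now have $\|\mathcal Lw\|_{L^2(O_r)}\lesssim r^{\sigma_1}$. Apply (3.5), and then estimate $\delta_h^4w$ by a cutoff and Plancherel's theorem. Since $\alpha\le r^4$, this gives
$$\|\delta_h^5\lambda^*\|_{L^2(O_\varrho)}\lesssim\varrho^{-C}r^{4+\sigma_1}=r^{4+\sigma_1/2},$$
where $C\ge1$ and we now choose $\varrho=r^{\sigma_1/(2C)}$.

Let $\Psi(\xi)$ be the measure of $\{\xi'\le\xi:\big||\xi'|-\mu\big|<2r^4\}$. This function is nondecreasing and 1-Lipschitz, with values in $[0,8r^4]$. We estimate the variation of $\Psi(\lambda^*)$ by polynomial approximation, as in quantitative Sard theory [19].

Let $n=\lceil r^{-\sigma_1/12}\rceil$ and $X\in O_{2\varrho}$. Let $\pi$ be the polynomial of degree at most four that interpolates $l\mapsto\lambda^*(X+lh)$ at $l=0,\dots,4$. By the discrete Taylor formula, its error for $0\le l\le n$ is at most $n^4\sum_{i<n}|\delta_h^5\lambda^*(X+ih)|$. The total variation of $\Psi\circ\pi$ is at most $32r^4$. Therefore
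$$\sum_{l=0}^{n-1}|\delta_h\Psi(\lambda^*)(X+lh)|\le32r^4+2n^5\sum_{i=0}^{n-1}|\delta_h^5\lambda^*(X+ih)|.$$
Integrating over $O_{2\varrho}$ and dividing by $n$ yields
$$\|\delta_h\Psi(\lambda^*)\|_{L^1(O_{3\varrho})}\lesssim r^{4+\sigma_1/12}.$$

Take $\kappa=\min\{\sigma_1/36,\ \sigma\sigma_1/(2C)\}$ and $L=\lfloor r^{-\kappa}\rfloor$. Then $(L+1)r\le\varrho$ for small $r$. Define
$$Z=\Big\{X\in O_{4\varrho}:\ s(X)<r^4,\ \ \sum_{|l|\le L}|\delta_h\Psi(\lambda^*)(X+lh)|<r^{4+\kappa}\Big\}.$$
Then $Z(L+1)\subset G$. By Chebyshev's inequality,
$$|\{X\in G:s<r^4\}\setminus Z|\lesssim\varrho^\sigma+r^{\sigma_1/12-2\kappa}\lesssim r^\kappa .$$
For $X\in Z$, the function $\Psi$ has slope one within distance $r^4$ of $\lambda^*(X)$. Hence $|\lambda^*(X+lh)-\lambda^*(X)|<r^{4+\kappa}$ for $-L\le l\le L+1$. Thus $|\delta_h\lambda^*|\le2r^{4+\kappa}$ on $Z(L)$, which implies (b). ∎

### 3.3 Properties of the exact framework

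In this subsection all $\theta_k$ vanish. Put
$$v^k=z^k-u^*,\qquad e^k=u^k-u^*,\qquad\dot z^k=z^{k+1}-z^k,\qquad E_k=\|\beta v^k-(\lambda^k-\lambda^*)\|^2.$$
By monotonicity of $\partial R$, $E_k$ is comparable to $\|v^k\|^2+\|\lambda^k-\lambda^*\|^2$. Moreover $E_0\lesssim1$. Let $q^k$ be the adjoint solution with source $\bar Se^k$. Then (2.3) gives
$$
\lambda^{k+1}=\lambda^*+P^k+\beta\dot z^k\quad\text{in }G,\qquad P^k:=\alpha e^{k+1}+q^{k+1}. \tag{3.8}
$$

The next lemma is a Hilbert space estimate in the spirit of [11, 3]. We need it for every $\beta>0$.

**Lemma 3.** *The sequence $E_k$ is nonincreasing, and $(1+c\alpha)E_{k+1}\le E_k$ for a constant $c>0$. For all $k\ge0$,*
$$
\|v^k\|_H^2+\|e^{k+1}\|_H^2+\|\lambda^k-\lambda^*\|^2+\Gamma(z^k)\lesssim\frac{E_{\lfloor k/4\rfloor}}{k+1}, \tag{3.9}
$$
$$
\|\dot z^k\|+\|e^{k+1}-v^{k+1}\|\lesssim\frac{E_{\lfloor k/4\rfloor}^{1/2}}{k+1}. \tag{3.10}
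$$

*Proof.* Let $(\hat u^k,\hat z^k,\hat\lambda^k)$ be the difference of two exact trajectories, each satisfying $-\lambda^k\in\partial R(z^k)$. Put $\xi^k=\beta\hat z^k-\hat\lambda^k$. Then
$$\xi^{k+1}=\beta\hat u^{k+1}-\hat\lambda^k,\qquad\xi^{k+1}-\xi^k=\beta(\hat u^{k+1}-\hat z^k)=\hat\lambda^k-H\hat u^{k+1}.$$
Expanding the squares gives
$$
\|\xi^k\|^2-\|\xi^{k+1}\|^2=\|\hat\lambda^k-H\hat u^{k+1}\|^2+2\beta\|\hat u^{k+1}\|_H^2-2\beta\langle\hat\lambda^k,\hat z^k\rangle. \tag{3.11}
$$
All three terms on the right are nonnegative, and the first two control $\|\hat\lambda^k\|^2$.

Let
$$D_k=\|\beta\dot z^k-(\lambda^{k+1}-\lambda^k)\|^2=\beta^2\|u^{k+1}-z^k\|^2,$$
which is comparable to $\|\dot z^k\|^2+\|\lambda^{k+1}-\lambda^k\|^2$. Compare our trajectory with the stationary one, and then with its own shift by one step. Since $\Gamma(z^k)\le-\langle\lambda^k-\lambda^*,v^k\rangle$, we get
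$$E_k-E_{k+1}\gtrsim D_k+\|e^{k+1}\|_H^2+\|\lambda^k-\lambda^*\|^2+\Gamma(z^k),\qquad D_k-D_{k+1}\gtrsim\|\lambda^{k+1}-\lambda^k\|^2.$$
The first right-hand side is $\gtrsim\alpha E_k$, which proves the first assertion.

The objective gap is $F_k=\frac12\|v^k\|_H^2+\Gamma(z^k)$. By convexity and (3.8),
$$F_{k+1}-F_k\le\langle H(z^{k+1}-u^{k+1})-\beta\dot z^k,\dot z^k\rangle\le-\tfrac\beta2\|\dot z^k\|^2+C\|\lambda^{k+1}-\lambda^k\|^2.$$
For a large constant $C_1$, the quantity $\Phi_k=F_k+C_1D_k$ therefore satisfies
$$D_k\lesssim\Phi_k-\Phi_{k+1},\qquad\Phi_k\lesssim E_k-E_{k+1}.$$
Both $\Phi_k$ and $D_k$ are nonincreasing. Summing from $\lfloor k/2\rfloor$ to $k$ gives $\Phi_k\lesssim E_{\lfloor k/2\rfloor}/(k+1)$ and $D_k\lesssim\Phi_{\lfloor k/2\rfloor}/(k+1)$. The left-hand sides of (3.9) and (3.10) are $\lesssim\Phi_k$ and $\lesssim D_k^{1/2}$, respectively. ∎

The following lemma limits the fine-scale oscillation that the iteration can create. It involves only second differences of $P^j$, which are much smaller than first differences.

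**Lemma 4.** *Let $N_0\ge N_1\ge\dots\ge N_{k-1}\ge1$ be integers, and let $Y$ be measurable with $Y(N_0+1)\subset G$. Then*
$$
\|\delta_hz^k\|_{L^2(Y)}\lesssim\sum_{j<k}\Big(N_j^{-1/2}\|\dot z^j\|+N_j^{3/2}\|\delta_h^2P^j\|+N_j^{1/2}\|\delta_h\lambda^*\|_{L^2(Y(N_j))}\Big).
$$

*Proof.* Write $W^j=\delta_hz^j$ and $f^j=\delta_h\lambda^*+\delta_hP^j$. On $Y(N_0)$, the functions $W^{j+1}$ and $\delta_h\lambda^{j+1}$ have opposite signs by (2.1). Hence (3.8) gives
$$\beta|W^{j+1}|+|\delta_h\lambda^{j+1}|=|\beta W^j-f^j|\le\beta|W^j|+|f^j|.$$
Put
$$\varphi_j=\frac1{N_j}\sum_{l=1}^{N_j}\operatorname{sign}\delta_hP^j(\cdot+lh),$$
so that $|\varphi_j|\le1$ and $|\delta_h\varphi_j|\le2/N_j$. We use the bound $|\delta_h\lambda^{j+1}|\ge\varphi_j(f^j+\beta\delta_h\dot z^j)$ and the scalar inequality $|\xi|-\xi\operatorname{sign}\xi'\le2|\xi-\xi'|$. They give
$$
\beta\big(|W^{j+1}|-|W^j|\big)\le2|\delta_h\lambda^*|+\frac2{N_j}\sum_{l=1}^{N_j}|\delta_{lh}\delta_hP^j|-\beta\varphi_j\delta_h\dot z^j. \tag{3.12}
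$$

Let $\psi\ge0$ vanish outside $Y$, with $\|\psi\|=1$. Define
$$\psi_j(X)=\max_{l\in\mathbb Z}\,(1-|l|/N_j)_+\,\psi(X+lh).$$
Then $\psi_0\ge\psi_1\ge\dots\ge\psi$, and $\psi_j$ vanishes outside $Y(N_j)$. Bounding a maximum by the square root of a sum of squares, we obtain
$$\|\psi_j\|\lesssim N_j^{1/2},\qquad\|\delta_{-h}(\psi_j\varphi_j)\|\lesssim N_j^{-1/2}.$$

Multiply (3.12) by $\psi_j$ and integrate. In the middle term use $\|\delta_{lh}\delta_hP^j\|\le N_j\|\delta_h^2P^j\|$, and in the last term move $\delta_h$ onto $\psi_j\varphi_j$. This bounds $\int\psi_j(|W^{j+1}|-|W^j|)$ by a constant times the $j$th summand in the statement. The weights decrease and $W^0=0$ on $Y(N_0)$, so summation bounds $\int\psi|W^k|$. Take the supremum over $\psi$. ∎

**Theorem 1.** *Under Assumption 2, the exact iterates satisfy, for all $k\ge1$,*
$$\|z^k-u^*\|\lesssim E_k^{1/2}\lesssim k^{-\kappa/8},\qquad(J+R)(z^k)-(J+R)(u^*)\lesssim k^{-1-\kappa/4}.$$

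*Proof.* By (3.9), it suffices to show that $E_k\lesssim(k+1)^{-\kappa/4}$. We may restrict ourselves to $\alpha k\le1$, since the contraction in Lemma 3 extends the bound to all larger $k$.

Fix an integer $\bar k$ with $\alpha\bar k\le1$. Let
$$\mathcal M^2=\max_{j\le\bar k}\,(j+1)^{\kappa/4}E_j,$$
and let $k$ be an index where the maximum is attained. We show that $\mathcal M$ cannot exceed a fixed constant. Since $E_k\lesssim1$, a large $\mathcal M$ forces $k$ to be large.

*Step 1: reduction to translates.* Put $\mathcal E=\mathcal M^2k^{-\kappa/4}\le2E_k$ and $r=\Lambda k^{-1/4}$, with $\Lambda\ge1$. Split $v^k$ into $\eta_r*v^k$ and the remainder. By (3.2), (3.9) and Assumption 2(a),
$$\mathcal E\lesssim\sup_{|h|\le r}\|\delta_hz^k\|^2+r^\kappa+(\Lambda^{-4}+k^{-1})\mathcal E,$$
with a constant independent of $\Lambda$. Fix $\Lambda$ large. For large $\mathcal M$ we then have
$$\mathcal E\lesssim\sup_{|h|\le r}\|\delta_hz^k\|^2. \tag{3.13}$$

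We shall contradict (3.13) by choosing a small $\tau>0$, then a large $K$, and finally assuming $\mathcal M$ large in terms of both. Note that $\mathcal Mr^\kappa\lesssim\mathcal E/\mathcal M$. We may therefore assume that $k\ge K^{12}/\tau$, that $K^3r$ is small, and that
$$C(K)\,\mathcal Mr^\kappa\le K^{-12}\mathcal E \tag{3.14}$$
for each of the finitely many constants $C(K)$ that occur below.

Fix $|h|\le r$, and put $W^j=\delta_hz^j$ and $k_1=\lceil\tau k\rceil$. Take $Z$ from Assumption 2(b) at radius $K^3r$, and let $Y=Z(1)$. If $X\notin Y$, then neither $X$ nor $X+h$ lies in $Z$. By (2.2), (3.9) and (3.14),
$$
\|W^j\|_{L^1(Y^c)}\lesssim(K^3r)^\kappa+(K^3r)^{-4}\Gamma(z^j)\le C_\tau K^{-12}\mathcal E,\qquad k_1\le j\le k. \tag{3.15}
$$

*Step 2: the early iterations.* We apply Lemma 4 with
$$N_j=\min\big\{L,\lceil(k/(j+1))^{1/4}\rceil\big\},\qquad L=\lfloor(K^3r)^{-\kappa}\rfloor-1.$$
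Write $i=j+1$. Since $\alpha\le1/k$, (3.1) and Lemma 3 give
$$\|\delta_h^2P^j\|\lesssim k^{-1/2}\|e^{j+1}\|_H\lesssim\mathcal Mk^{-1/2}i^{-1/2-\kappa/8},\qquad\|\dot z^j\|\lesssim\mathcal Mi^{-1-\kappa/8}.$$
As the energies are bounded, we also have $\|\dot z^j\|\lesssim\mathcal M^{1/2}i^{-1-\kappa/16}$. The $j$th summand in Lemma 4 is therefore at most
$$C\mathcal Mk^{-1/8}i^{-(7+\kappa)/8}+CL^{-1/2}\mathcal M^{1/2}i^{-1-\kappa/16}+C(K)\,r^{\kappa/2}k^{-1}(k/i)^{(7+\kappa)/8}.$$
Sum over $i\le k_1$, using $\kappa<1$. Together with (3.14), (3.15) and the boundedness of $W^{k_1}$, this gives
$$
\|W^{k_1}\|^2\le C\tau^{(1-\kappa)/4}\mathcal E+C_\tau K^{-12}\mathcal E, \tag{3.16}
$$
where $C$ is independent of $\tau$ and $K$.

*Step 3: the late iterations.* We claim that
$$
\|W^{j+1}\|^2-\|W^j\|^2\le C_\tau K^{-1}\mathcal E/k,\qquad k_1\le j<k. \tag{3.17}
$$
Given this, (3.16) yields $\|W^k\|^2\le(C\tau^{(1-\kappa)/4}+C_\tau K^{-1})\mathcal E$. For small $\tau$ and large $K$ this contradicts (3.13), and the theorem follows.

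The rest of the proof establishes (3.17). Constants may now depend on $\tau$, but not on $K$. A quantity is called *small* if it is at most $CK^{-1}\mathcal E/k$. We drop the index $j+1$ from $W,v,e,q$, and put $\dot z=\dot z^j$ and $y=\bar Se$. Since
$$\|W^{j+1}\|^2-\|W^j\|^2\le2\int W\,\delta_h\dot z,$$
we must show that the last integral is small. Lemma 3, Assumption 2 and (3.14) give
$$
\begin{gathered}
\|v\|+\|W\|+k^{1/2}\|y\|+k\|\dot z\|+k\|e-v\|\lesssim\mathcal E^{1/2},\\
\|\delta_hu^*\|_1+k^2\|\delta_h\lambda^*\|_{L^2(Y)}^2\lesssim K^{-12}\mathcal E.
\end{gathered} \tag{3.18}
$$

Set
$$\varrho=K^2r,\qquad m=K^8/k,\qquad w=\delta_hq,\qquad\bar w=\eta_\varrho*w.$$
By (3.1), for $|h'|\le Kr$,
$$
K^{-2}\|w-\bar w\|+\|\delta_h\bar w\|+K^{-1}\|\delta_{h'}\bar w\|+K\|\delta_{h'}\delta_h\bar w\|\lesssim\mathcal E^{1/2}/k. \tag{3.19}
$$
There is no such bound for $\bar w$ itself. The next step shows that $W$ is negligible wherever $\bar w$ is large.

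*Step 4: an exceptional set.* On $Y$, (3.8) gives $\delta_h\lambda^{j+1}=\bar w+\xi$, where
$$\xi=(w-\bar w)+\delta_h\lambda^*+\alpha\delta_he+\beta\delta_h\dot z,\qquad\|\xi\|_{L^2(Y)}\lesssim K^2\mathcal E^{1/2}/k.$$
Define
$$\mathcal B_0=Y^c\cup(G_{4\varrho})^c\cup\{X\in Y:|\xi|\ge m/2\},\qquad\mathcal B=\mathcal B_0\cup\{|\bar w|>m\}.$$
The function $W$ is bounded and vanishes outside $G\cup(G-h)$. Thus (3.14), (3.15) and Chebyshev's inequality imply
$$\|W\|_{L^1(\mathcal B_0)}\lesssim K^{-12}\mathcal E.$$
Outside $\mathcal B_0$, (2.1) shows that $W\bar w\le0$ wherever $|\bar w|\ge m/2$.

Let $\varphi$ be smooth, odd and nondecreasing, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Since $W=\delta_hu^*+\delta_hv$,
$$\Big|\int W\varphi(\bar w/m)\Big|\lesssim\|\delta_hu^*\|_1+m^{-1}\|v\|\,\|\delta_h\bar w\|\lesssim K^{-8}\mathcal E.$$
Outside $\mathcal B_0$ the integrand is nonpositive, and it equals $-|W|$ where $|\bar w|>m$. Hence
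$$\|W\|_{L^2(\mathcal B)}^2\lesssim\|W\|_{L^1(\mathcal B)}\lesssim K^{-8}\mathcal E. \tag{3.20}$$
In particular, $\int_{\mathcal B}W\delta_h\dot z$ is small.

On $\mathcal B^c$, (2.1) and (3.8) give
$$\beta W\delta_h\dot z\le-W\delta_h\lambda^*-\alpha W\delta_he-Ww.$$
The first term has a small integral by (3.18). So does the second, because $\alpha\le1/k$, $-\alpha W^2\le0$ and
$$W=\delta_he+\delta_hu^*-\delta_h(e-v). \tag{3.21}$$

For the third term, let $\zeta=\eta_\varrho*\chi_{G_{3\varrho}}$. Let $\Theta$ be odd and nondecreasing, equal to the identity on $[-m,m]$, with $|\Theta|\le2m$, $|\Theta'|\le1$ and $|\Theta''|\lesssim1/m$. On $\mathcal B^c$ we have $w=\zeta(w-\bar w)+\Theta(\bar w)$. Therefore
$$
-\int_{\mathcal B^c}Ww=-\int W\zeta(w-\bar w)-\int W\Theta(\bar w)+\int_{\mathcal B}W\zeta(w-\bar w)+\int_{\mathcal B}W\Theta(\bar w). \tag{3.22}
$$
The third integral on the right is small by (3.19) and (3.20). The integrand of the fourth is nonpositive on $\mathcal B\setminus\mathcal B_0$. That integral is thus at most $2m\|W\|_{L^1(\mathcal B_0)}$, which is small.

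*Step 5: the first term of (3.22).* By (3.18), (3.19) and (3.21), replacing $W$ by $\delta_he$ causes a small error. Let $A_0=\partial_t-\nu\Delta$. In $G$ we have $e=A_0y+a_0y$ and $A_0^*q=y-a_0q$. Hence
$$A_0^*\big(\zeta(w-\bar w)\big)=\zeta\delta_hy-\zeta\delta_h(a_0q)-\zeta\,(\delta_h\eta_\varrho)*A_0^*q+[A_0^*,\zeta](w-\bar w).$$
By (3.1), the last three terms have norm
$$\lesssim\Big(r+\frac r\varrho\Big)\|y\|+\varrho^{-1}\|\nabla w\|+\varrho^{-2}\|w-\bar w\|\lesssim K^{-2}\|y\|.$$
Also $\|w-\bar w\|\lesssim\varrho r\|y\|\le K^{-2}\|y\|$. Integration by parts now gives
$$-\int\delta_he\,\zeta(w-\bar w)\le-\int\zeta|\delta_hy|^2+CK^{-2}\|y\|^2,$$
which is small.

*Step 6: the second term of (3.22).* Write $W=\delta_hu^*+\delta_h\bar v+\delta_h(v-\bar v)$, with $\bar v=\eta_{Kr}*v$. The first part contributes at most $2m\|\delta_hu^*\|_1$, which is small. By (3.2), $\|\bar v\|\lesssim K^{-2}\mathcal E^{1/2}$. The second part contributes at most $\|\bar v\|\,\|\delta_h\bar w\|$, which is also small.

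The third part contributes at most
$$\sup_{|h'|\le Kr}\int|v|\,|\delta_{h'}\delta_{-h}\Theta(\bar w)|.$$
The chain rule gives
$$|\delta_{h'}\delta_{-h}\Theta(\bar w)|\lesssim|\delta_{h'}\delta_{-h}\bar w|+m^{-1}|\delta_{-h}\bar w|\big(|\delta_{h'}\bar w|+|\delta_{h'}\bar w(\cdot-h)|\big).$$
Pair the first term with $\|v\|$ and the second with $\|v\|_\infty\le b-a$. By (3.19), the result is $\lesssim(K^{-1}+K^{-7})\mathcal E/k$. This proves (3.17). ∎

### 3.4 Convergence of the inexact framework

**Theorem 2.** *Let Assumption 1 hold and fix $\beta>0$. There are $\kappa>0$ and $C$ such that, for all $\alpha\in[0,1]$, all $\mu\ge0$ and every sequence satisfying (2.3),*
$$\|u^k-u^*\|+\|z^k-u^*\|+\|\lambda^k-\lambda^*\|\le C\Big(k^{-\kappa/8}+\sum_{j<k}\theta_j\Big),\qquad k\ge1.$$
*Suppose moreover that $\theta_j=\epsilon(j+1)^{-3}$ with $0<\epsilon\le1/2$, and that the first subproblem is solved by conjugate gradients started at $u^j$. Then the error $C\epsilon$ is reached after $O(\epsilon^{-8/\kappa}\log(1/\epsilon))$ state and adjoint solves, uniformly in $\alpha$ and $\mu$.*

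*Both statements also hold under Assumption 2, with the exponent $\kappa$ given there.*

*Proof.* By Proposition 1, Theorem 1 applies to the exact trajectory. We compare the two trajectories in the standard way [6].

An inexact step produces $u^{k+1}$ within $\theta_k/\beta$ of the exact update from the same pair $(z^k,\lambda^k)$. It therefore changes $\beta z^{k+1}-\lambda^{k+1}=\beta u^{k+1}-\lambda^k$ by at most $\theta_k$. By (3.11), exact steps are nonexpansive in this variable. So after $k$ steps the two trajectories differ in it by at most $\sum_{j<k}\theta_j$. Monotonicity of $\partial R$ gives the estimates for $z^k$ and $\lambda^k$. The estimate for $u^k$ follows from the multiplier update.

For the stated tolerances, the iterates and the initial residuals of the inner solver are uniformly bounded. By Remark 1, step $j$ needs $O(\log(1/\theta_j))$ conjugate gradient iterations. Each costs one state and one adjoint solve. Summing over $j\le\epsilon^{-8/\kappa}$ completes the proof. ∎

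## 4 Examples

The following analytical examples explain Assumption 2 and show that both terms in (1.3) are needed.

**Example 1. Bang-bang controls and Fuller junctions.** Let $\alpha=0$, and let $\mathcal Z$ be the interior of $\{s=0\}$. Suppose that Assumption 2(a) holds and that $|\{s<r^4\}\setminus\mathcal Z|\lesssim r^\kappa$. If $\mathcal Z$ is empty, the latter is the structural assumption of [17, 4] with exponent $\kappa/4$, and (b) holds with $Z=\emptyset$.

If $\mathcal Z$ is not empty, suppose in addition that:

- $\mathcal Z$ has positive distance from $\partial\omega\times[0,T]$;
- the $r$-neighbourhood of $\partial\mathcal Z$ has measure $O(r^\kappa)$;
- $|\nabla p^*|\lesssim\operatorname{dist}(\cdot,\mathcal Z)^3$ and $|\partial_tp^*|\lesssim\operatorname{dist}(\cdot,\mathcal Z)^2$.

Then (b) holds for small $r$ with $Z=\mathcal Z\cap\{2r<t<T-2r\}$. Indeed, on $Z(N)$ we have $|\delta_hp^*|\lesssim r(Nr)^3$, and $\delta_hp^*$ vanishes there outside a set of measure $O((Nr)^\kappa)$.

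A profile of Fuller type [20] along a smooth surface has quartic growth and geometrically accumulating simple sign changes. It meets these growth and measure conditions for every $\kappa<1$, and its switches contribute $O(r\log(1/r))$ to $\|\delta_hu^*\|_1$. For solutions with such junctions that are otherwise piecewise smooth and nondegenerate, Theorem 1 gives every exponent below $1/8$.

**Example 2. Sharpness of the exponent.** Let $\kappa\in(0,1)$, $d=1$, $\Omega=(-3,3)$, $\omega=(-2,2)$, $[a,b]=[0,1]$ and $\alpha=\mu=0$. Let $I\subset(-\frac12,\frac12)$ be a union of intervals of lengths $c\,i^{-1/(1-\kappa)}$, $i\ge1$, each followed by a gap of the same length. Choose $\phi\in W^{4,\infty}(\Omega)$ with compact support and $\phi(x)=(|x|-1)_+^4$ in $\omega$. Set
$$u^*=\chi_I(x),\qquad p^*=(T-t)\phi(x),\qquad y_d=S(u^*)-A^*p^*.$$
In $G$ we have $p^*\ge0$, and $u^*=0$ wherever $p^*>0$. Thus $u^*$ is optimal.

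Summing the minimum of $r$ and the interval lengths gives $\|\delta_hu^*\|_1\lesssim r^\kappa$ for $|h|\le r$. The reverse inequality holds for $h=(r,0)$ with $r$ small. The conditions of Example 1 hold with $\mathcal Z=(-1,1)\times(0,T)$, so Assumption 2 is satisfied. Assumption 1 also holds, since $g=u^*-\mathcal Lp^*$.

**Theorem 3.** *In Example 2, for every $\beta>0$ there are $c,C>0$ such that the exact iterates satisfy*
$$c\,k^{-\kappa/8}\le\|z^k-u^*\|\le C\,k^{-\kappa/8}\qquad\text{for all }k\ge1.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, let $r=\epsilon k^{-1/4}$ with $\epsilon\le1/8$, and take
$$h=(r,0),\qquad Y=(-\tfrac34,\tfrac34)\times(0,T),\qquad N_j=\lfloor(j+1)^{-1/4}/(8r)\rfloor.$$
Then $N_j\ge1$ for $j<k$, and $\lambda^*$ vanishes on $Y(N_0+1)$. Lemmas 3 and 4, together with (3.1) and Theorem 1, give
$$\|\delta_hz^k\|_{L^2(Y)}\lesssim r^{1/2}\sum_{i=1}^ki^{-(7+\kappa)/8}\lesssim\epsilon^{1/2}k^{-\kappa/8}.$$
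On the other hand, $\|\delta_hu^*\|_{L^2(Y)}\gtrsim\epsilon^{\kappa/2}k^{-\kappa/8}$. Since $\kappa<1$, a sufficiently small fixed $\epsilon$ yields
$$2\|z^k-u^*\|\ge\|\delta_h(z^k-u^*)\|_{L^2(Y)}\gtrsim k^{-\kappa/8}.\qquad∎$$

Keep this target and let $\alpha\downarrow0$. Each iterate depends continuously on $\alpha$, and the regularized solutions converge strongly to $u^*$ [18]. Hence the lower bound also holds for the supremum of the error over $\alpha\in(0,1]$. In particular, for fixed $\beta$ no linear rate can be uniform in the regularization.

**Example 3. The tolerance term.** Let $\alpha=\mu=0$, $a<0<b$ and $y_d=S(0)$, so that $u^*=0$. Let $f_n$ take the values $\pm1$ and converge weakly to zero. For small $c$ and $\theta_0$, the choice $u^1=c\theta_0f_n$ is admissible in (2.3). It gives $z^1=u^1$ and $\lambda^1=0$.

Continue with exact steps. Since $\bar S$ is compact, the nonincreasing residuals of Lemma 3 satisfy $D_k\le D_1\to0$ as $n\to\infty$. Thus $\|z^k-u^*\|\to c\theta_0|G|^{1/2}$ for every fixed $k\ge1$. A uniform estimate based only on the residual criterion therefore cannot forget an early error.

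## 5 Conclusions

For piecewise smooth targets, ADMM computes the optimal control of (1.1) at an algebraic rate that survives the removal of the Tikhonov term, without any hypothesis on the solution. Under Assumption 2 the exponent is $\kappa/8$, and it is optimal. The inexact method inherits a bound on the total number of parabolic solves that is independent of both regularization parameters.

The analysis concerns the undiscretized problem with a fixed penalty. The value of $\kappa$ obtained from the data alone comes from a covering argument and is not explicit. It remains open whether smooth targets always give every exponent below $1/8$.
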